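# How Many (l, S) Inequalities Does Multi-Item Capacitated Lot Sizing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(l,S)$ inequalities give a strong linear programming bound for multi-item lot sizing with shared production capacities, but there are exponentially many of them. We ask how many must be kept if they are selected in advance, from each item's own positive demands and nonnegative set-up costs, and the bound is to be preserved within a factor $1+\varepsilon$ whatever the capacities, the nonnegative unit costs and the other items. For $T$ periods, $\varepsilon\le 1/16$ and $T\ge\varepsilon^{-4}$, the worst-case number per item is $T^{\Theta(\varepsilon^{-1}\log(1/\varepsilon))}$. Up to a factor $2T$, the lower bound holds for arbitrary valid inequalities in the item's original variables. To preserve the bound exactly, $T(T+1)/2$ inequalities suffice when set-up costs are nondecreasing, whereas in general exponentially many are needed even with unit demands.

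(INVENTORY/PRODUCTION—LOT SIZING; PROGRAMMING—INTEGER, FORMULATIONS)

---

This paper concerns the size of strong formulations for the problem

$$\min\sum_{i=1}^I\sum_{t=1}^T(p_{it}s_{it}+c_{it}x_{it}+f_{it}y_{it}),\qquad (x_i,y_i,s_i)\in X^i\ \ \forall i,\qquad \sum_{i=1}^I x_{it}\le L_t\ \ \forall t.\tag{$\mathscr P$}$$

Here $x$, $s$ and $y$ are the production, stock and set-up variables, $X^i$ is the feasible set of the uncapacitated problem for item $i$, and $L_t$ is the capacity. Throughout, demands are positive and costs are nonnegative.

Barany, Van Roy and Wolsey (1984a, b) showed that the $(l,S)$ inequalities describe $\operatorname{conv}(X^i)$. Let $Z'$ be the linear programming bound for $(\mathscr P)$ when all of them are added. In their computations these authors added only a subset, namely those in which the complement of $S$ is a short interval ending at $l$. The choice rested on observation. We ask what such an a priori choice can guarantee, and how large the subset has to be.

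For one fully specified instance $O(IT)$ inequalities suffice, but they are identified by solving the linear program. At the other extreme, we shall see that a selection that ignores the set-up costs needs exponential size to give any guarantee. We therefore let the selection for an item depend on its demands and set-up costs, and require it to work in every problem $(\mathscr P)$ containing that item. Let $N(T,\varepsilon)$ be the number of inequalities needed, for the worst item with at most $T$ periods, to guarantee a bound of at least $Z'/(1+\varepsilon)$. Our main result is

$$N(T,\varepsilon)=T^{\Theta(\varepsilon^{-1}\log(1/\varepsilon))}\qquad\text{for }0<\varepsilon\le 1/16,\ \ T\ge\varepsilon^{-4}.$$

The constants are absolute. In particular the upper bound does not depend on the magnitude of the data.

The closest earlier result is that of Pochet and Wolsey (1994), who proved that the interval inequalities solve the single-item uncapacitated problem under Wagner–Whitin costs. That hypothesis can be destroyed by pricing out the capacity constraints. With $O(T^2)$ additional variables per item one obtains $Z'$ exactly (Krarup and Bilde 1977, Eppen and Martin 1987), and Van Vyve and Wolsey (2006) trade size against strength by truncating such formulations. Our question is about the original variables. There Faenza and Sanità (2015) showed that knapsack polytopes have no polynomial-size $\varepsilon$-approximation valid for all objectives. Our lower bounds follow their general plan of exhibiting many bad points that few inequalities cannot all remove.

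In §1 we reduce the question to a single item, give a dual criterion for a family to be good enough, and deduce that the interval inequalities give $Z'$ exactly when set-up costs are nondecreasing. The upper bound is proved in §2 and the lower bounds in §3.

## 1. Sufficient Families of (l, S) Inequalities

Consider one item, with demands $d_t>0$ and set-up costs $f_t\ge0$. From now on $i$ denotes a period. Write $d_{il}=\sum_{t=i}^l d_t$ and $x(A)=\sum_{i\in A}x_i$. A *plan* is a vector $x\ge0$ whose stocks $s_l=\sum_{t\le l}x_t-d_{1l}$ are nonnegative, with $s_T=0$. Let

$$P_0=\{(x,y): x\text{ is a plan},\ x_t\le d_{tT}y_t,\ 0\le y_t\le1\ \ \forall t\}.$$

We index the $(l,S)$ inequalities by $A=\{1,\dots,l\}\setminus S$. Thus the inequality $[l,A]$ is

$$\sum_{i\le l,\ i\notin A}x_i+\sum_{i\in A}d_{il}y_i\ge d_{1l},\tag{1}$$

or equivalently $x(A)-s_l\le\sum_{i\in A}d_{il}y_i$. It holds throughout $P_0$ if $A=\emptyset$ or $l=T$. It is an *interval inequality* if $A=\{k,\dots,l\}$. The set $P$ of points of $P_0$ satisfying all the inequalities (1) is the convex hull of the points of $P_0$ with $y$ integer (Barany et al. 1984b).

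The following fact is immediate from (1), and underlies the original proof of validity.

> **Truncation.** Let $x,y\ge0$, $k\in A$ and $y_k\ge1$. If $k=1$, or if $(x,y)$ satisfies $[k-1,A\cap\{1,\dots,k-1\}]$, then it satisfies $[l,A]$.

For a plan $x$ and a family $\mathcal F$ of valid inequalities, put

$$\phi(x)=\min\{fy:(x,y)\in P\},\qquad \phi_{\mathcal F}(x)=\min\{fy:(x,y)\in P_0\text{ satisfies }\mathcal F\}.$$

For $\alpha\ge1$, call $\mathcal F$ *$\alpha$-sufficient* if $\phi(x)\le\alpha\phi_{\mathcal F}(x)$ for every plan $x$. Let $Z_{\mathcal F}$ be the bound for $(\mathscr P)$ when each item is described by $P_0$ and its own family.

**PROPOSITION 1.** *If every item has an $\alpha$-sufficient family, then $Z_{\mathcal F}\le Z'\le\alpha Z_{\mathcal F}$. If the family of an item is not $\alpha$-sufficient, then $Z'>\alpha Z_{\mathcal F}$ in some constant-capacity problem consisting of that item and one other.*

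PROOF. For the first claim, take a solution of value $Z_{\mathcal F}$, keep its plans, and replace each set-up vector by one attaining $\phi$.

For the second, suppose $\phi(x)>\alpha\phi_{\mathcal F}(x)$. Take capacity $L=d_{1T}+1$ and a second item with demands $L-x_t$ and no set-up costs. Let all unit costs be zero, except for a storage cost $p$ on the second item. All capacity must be used, so the second item holds no stock exactly when the first follows $x$. Hence $Z_{\mathcal F}\le\phi_{\mathcal F}(x)$, while $Z'\to\phi(x)$ as $p\to\infty$ by compactness. Q.E.D.

Thus $N(T,\varepsilon)$ is the least $N$ such that every item with at most $T$ periods has a $(1+\varepsilon)$-sufficient family of at most $N$ inequalities (1).

To state the dual criterion, take numbers $\mu_1,\dots,\mu_T\ge0$ and lay them end to end. Put $U_l=\mu_1+\dots+\mu_l$, with $U_0=0$, and let $l(u)=l$ for $u\in(U_{l-1},U_l]$. Let $\nu_i$ be the measure on $(0,U_T]$ with density $d_{i,l(u)}$ where $l(u)\ge i$, and zero elsewhere. Define

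$$G_i(u)=\nu_i(0,u],\qquad A(u)=\{i\le l(u):G_i(u)\le f_i\}.$$

One may think of period $i$ as paying at rate $d_{i,l(u)}$ to belong to $A(u)$, until its budget $f_i$ is spent.

**PROPOSITION 2.** *Suppose that for every $\mu\ge0$ there is a measurable choice of sets $A'(u)$, with $A(u)\subseteq A'(u)\subseteq\{1,\dots,l(u)\}$, such that $[l(u),A'(u)]\in\mathcal F$ whenever $A'(u)\ne\emptyset$, and*

$$\nu_i\{u:i\in A'(u)\}\le\alpha f_i\qquad\forall i.\tag{2}$$

*Then $\mathcal F$ is $\alpha$-sufficient.*

PROOF. Fix a plan $x$. If $y\ge0$ satisfies all of (1), so does the vector with entries $\min\{y_t,1\}$: truncate at the first $k\in A$ with $y_k>1$. Also $x_t\le d_{tT}y_t$ is $[T,\{t\}]$. So $\phi(x)$ is the minimum of $fy$ subject only to (1) and $y\ge0$.

Take an optimal dual solution. Let $\mu_l$ be the total multiplier of the inequalities $[l,A]$, and $\pi_{il}$ that of those with $i\in A$. Then

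$$\phi(x)=\sum_ix_i\sum_{l\ge i}\pi_{il}-\sum_l\mu_ls_l,\qquad 0\le\pi_{il}\le\mu_l,\qquad\sum_{l\ge i}d_{il}\pi_{il}\le f_i.$$

Since $d_{il}$ increases with $l$, the sum $\sum_l\pi_{il}$ is largest when the $\pi_{il}$ are filled in order of $l$. It is therefore at most the length of $\{u:i\in A(u)\}$. If $(x,y)\in P_0$ satisfies $\mathcal F$, it follows that

$$\phi(x)\le\int\big(x(A'(u))-s_{l(u)}\big)\,du\le\int\sum_{i\in A'(u)}d_{i,l(u)}y_i\,du\le\alpha fy.\qquad\text{Q.E.D.}$$

**COROLLARY.** *If $f_1\le\dots\le f_T$, the $T(T+1)/2$ interval inequalities are $1$-sufficient. If this holds for every item, they give exactly $Z'$, whatever the capacities and the production and storage costs.*

PROOF. As $G_i(u)$ is nonincreasing in $i$, the set $A(u)$ is empty or an interval ending at $l(u)$. Take $A'(u)=A(u)$. Q.E.D.

## 2. A Polynomial Family for Arbitrary Set-Up Costs

**THEOREM 3.** *Let $T\ge2$ and $0<\varepsilon\le1/2$. Every item has a $(1+\varepsilon)$-sufficient family of $T^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ inequalities (1). It can be listed from $d$ and $f$ in $T^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ arithmetic operations.*

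Put $\lambda=\lceil20/\varepsilon\rceil$ and $H=\lceil\log_2T\rceil$, and fix $\mu$. We need supersets $A'(u)$ that can be described in $O(\lambda H\log\lambda)$ bits. We shall cut $\{1,\dots,l(u)\}$ into dyadic pieces, and forget what each period paid inside its own piece. A piece should be split while the forgotten payments are still significant. For some $u$ too many pieces ask to be split, and the main work is to show that refusing them costs little.

A *block* of *height* $h$ is a set $\{(j-1)2^h+1,\dots,j2^h\}\subseteq\{1,\dots,2^H\}$. We say $B'$ is *to the right* of $B$ if $\min B'>\max B$. Put $U_t=U_T$ for $t>T$, and

$$e_B=U_{\max B},\qquad I_B=(U_{\min B-1},e_B].$$

The following notions depend on $u$.

- $B$ is *past* if $\max B<l(u)$, that is, if $u>e_B$.
- The *anchor* $a(B)$ of a past block is the height of the smallest block containing $B$ and $l(u)$. Its *depth* is its anchor minus its height.
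- A past block $B$ is *alive* if $\nu_j(e_B,u]\le\lambda\,\nu_j(0,e_B]$ for some $j\in B$.

Nested past blocks have the same anchor, and $a(B)$ is a nonincreasing function of $\max B$. The set $W_B$ of points at which $B$ is alive is empty or an interval $(e_B,v]$.

**PROPOSITION 4.** *Fix a period $i$, an interval $J\subseteq(0,U_T]$ and heights $h_1,\dots,h_k$. Let $c(u)$ count the sequences $B_1,\dots,B_k$ of blocks of these heights, each to the right of the one before, such that every $B_j$ is alive at $u$ and has $\min B_j>i$ and $I_{B_j}\subseteq J$. Then $\int_Jc\,d\nu_i\le\lambda^k\nu_i(J)$.*

PROOF. We first show that

$$\nu_i(W_B)\le\lambda\,\nu_i(I_B)\qquad\text{if }\min B>i.\tag{3}$$

Suppose $W_B\neq\emptyset$, and let $j\in B$ show that $B$ is alive at the right end of $W_B$. Then $\nu_j(W_B)\le\lambda\nu_j(U_{j-1},e_B]$. For $u>U_{j-1}$ the ratio of densities $d_{i,l(u)}/d_{j,l(u)}$ is nonincreasing in $u$. Hence $\nu_i(W_B)\le\lambda\nu_i(U_{j-1},e_B]$, which gives (3).

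Now use induction on $k$, the case $k=0$ being trivial. A sequence beginning with $B_1$ is counted only at points of $W_{B_1}$, and its later members have $I_{B_j}\subseteq W_{B_1}$. By the induction hypothesis for the interval $W_{B_1}$, and by (3), these sequences contribute at most $\lambda^{k-1}\nu_i(W_{B_1})\le\lambda^k\nu_i(I_{B_1})$. The intervals $I_{B_1}$ are disjoint subsets of $J$. Q.E.D.

We now decide which blocks to split. Let $b$ range over the powers of two with $1\le b<2H$, and put $r_b=\log_4(2\lambda H/b)$. An alive block $B$ of depth at most $b$ is *$b$-open* if, for every integer $m\ge1$,

$$\#\{\text{alive }B'\text{ to the right of }B:\ \text{depth}(B')\le b,\ a(B')>a(B)-mb\}\le4\lambda b(m+r_b).\tag{4}$$

A block is *open* if it is $b$-open for some $b$.

**PROPOSITION 5.** *At every $u$ there are $O(\lambda H\log\lambda)$ open blocks.*

PROOF. We remove the open blocks in steps. At step $k$, let $b_k$ be the largest $b$ for which some remaining block is $b$-open. Among the remaining $b_k$-open blocks choose $B_k$ with $\max B_k$ smallest, and remove every remaining block $B$ with $\max B\ge\max B_k$. The $b_k$ strictly decrease, and the anchors $a_k=a(B_k)$ are nondecreasing. Put $a_0=0$.

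The blocks removed at step $k$ have depth at most $b_k$ and anchor at least $a_{k-1}$. Those containing $\max B_k$ are nested, so there are at most $b_k$ of them. The others lie to the right of $B_k$. By (4) with $m=\lfloor(a_k-a_{k-1})/b_k\rfloor+1$, there are at most

$$4\lambda(a_k-a_{k-1})+4\lambda b_k(1+r_{b_k})$$

of these. Sum over $k$, using $a_k\le H$, $\sum_bb<4H$ and $\sum_bb\log(2H/b)=O(H)$. Q.E.D.

The past blocks of depth 1, together with $\{l(u)\}$, partition $\{1,\dots,l(u)\}$ into at most $H+1$ blocks. Repeatedly replace an open member of positive height by its two halves. Call the members of the final partition *pieces*. By Proposition 5 there are at most $m_0=O(\lambda H\log\lambda)$ of them.

If the piece $B$ containing $i$ is past and not open, put $k(i)=\max B$. Otherwise $B=\{i\}$, and we put $k(i)=i-1$. For $i\le l(u)$ define

$$\widetilde G_i(u)=\nu_i(U_{k(i)},u],\qquad\text{so that}\qquad 0<\widetilde G_i(u)\le G_i(u).$$

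Recording the recent past more finely than the distant past is familiar from the histograms of Datar et al. (2002). The next proof turns the bound (3) into an exponential tail, in the manner of John and Nirenberg (1961).

**PROPOSITION 6.** *For every period $i$ and every $F\ge0$,*

$$\nu_i\{u:l(u)\ge i,\ \widetilde G_i(u)\le F\}\le(1+17/\lambda)F.$$

PROOF. We may assume $F>0$. The points with $G_i(u)\le(1+1/\lambda)F$ have measure at most $(1+1/\lambda)F$. Let $E$ be the set of the other points with $\widetilde G_i(u)\le F$. We show that $\nu_i(E)\le16F/\lambda$.

If $u\in E$, then $\widetilde G_i(u)<G_i(u)$, so the piece $B$ containing $i$ is past and not open. Moreover $\nu_i(e_B,u]\le F$ and $\nu_i(0,e_B]>F/\lambda$, so $B$ is alive.

For integers $w\ge0$ put $J_w=\{u:wF<G_i(u)\le(w+1)F\}$. Let $B^h$ be the block of height $h$ containing $i$. For $w\ge1$, let $n_w$ be the number of heights $h<H$ with $e_{B^h}\in J_{w-1}\cup J_w$. These heights are consecutive, and $\sum_wn_w\le2H$. As $E$ misses $J_0$, it suffices to prove

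$$\nu_i(E\cap J_w)\le\frac{8Fn_w}{\lambda H}\qquad(w\ge1).\tag{5}$$

Fix $w$ and put $J=J_{w-1}\cup J_w$. Let $u\in E\cap J_w$, and let the piece $B=B^h$ have anchor $a$. Then $[e_B,u]\subseteq J$, and $B^h,\dots,B^{a-1}$ are all past. So $h,\dots,a-1$ are among the heights counted by $n_w$. In particular we may assume $n_w\ge1$.

Let $a^*-1$ be the largest height counted by $n_w$, and let $b$ be the least power of two with $b\ge n_w$. Neither depends on $u$. We have $b<2n_w\le2H$, the depth of $B$ is at most $b$, and $a^*-b<a\le a^*$.

For $v\in J$ and $m\ge1$, let $C_m(v)$ count the blocks $B'$ that are alive and of depth at most $b$ at $v$, and satisfy

$$\min B'>i,\qquad I_{B'}\subseteq J,\qquad a^*-(m+2)b<\text{height}(B')\le a^*.$$

Since $B$ is not $b$-open at $u$, (4) fails for some $m$. Every block counted there is counted by $C_m(u)$. Hence

$$C_m(u)>4\lambda b(m+r_b)\qquad\text{for some }m\ge1.\tag{6}$$

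Write $C_m=\sum_{j=0}^{b-1}C_{mj}$, according to the residue $j$ of the height modulo $b$. Within one residue class, the height of a block of depth at most $b$ is a nondecreasing function of its anchor. So the blocks counted by $C_{mj}(v)$ are pairwise disjoint, and their heights are nonincreasing from left to right. These heights come from a fixed set of $m+2$ values, so $k$ such blocks have one of $\binom{m+1+k}{k}$ sequences of heights. Proposition 4 gives

$$\int_J\binom{C_{mj}}{k}\,d\nu_i\le\binom{m+1+k}{k}\lambda^k\cdot2F.$$

Multiply by $z^k$, where $z=1/(2\lambda)$, and sum over $k\ge0$. This yields $\int_J(1+z)^{C_{mj}}d\nu_i\le2^{m+3}F$. By convexity the same bound holds for $\int_J(1+z)^{C_m/b}d\nu_i$.

Since $(1+z)^{2\lambda}\ge2$, Markov's inequality shows that the points of $J$ satisfying (6) have measure at most

$$\sum_{m\ge1}2^{m+3}F\cdot4^{-m-r_b}=\frac{4Fb}{\lambda H}.$$

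As $b<2n_w$, this proves (5). Q.E.D.

It remains to round the numbers $\widetilde G_i$ so that they have a short description.

PROOF OF THEOREM 3. Fix $u$, and put $l=l(u)$, $\theta=u-U_{l-1}$ and

$$\rho_i=\frac{\widetilde G_i(u)}{\theta d_{il}}=\frac1\theta\int_{U_{k(i)}}^u\Big(1-\frac{d_{l(v)+1,l}}{d_{il}}\Big)dv.$$

The integrand is nonnegative and $k(i)$ is nondecreasing in $i$. So $\rho_1\ge\dots\ge\rho_l=1$. The formula also shows that on each piece $\widetilde G_i$ is an affine function of $d_{il}$.

Let $B^*$ be the rightmost piece whose first period has $\rho_i>\lambda T$. If there is none, all pieces are treated as in (a) below. Define $\widehat G_i$ as follows.

(a) On a piece to the right of $B^*$, round $\rho_i$ down to a power of $1+1/\lambda$ at the first and last periods. At these periods let $\widehat G_i$ be $\theta d_{il}$ times the rounded value, and between them interpolate affinely in $d_{il}$.

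(b) On $B^*$ put $\widehat G_i=\widetilde G_i$, which has the form $\theta'd_{il}+\theta''$.

(c) To the left of $B^*$ put $\widehat G_i=\lambda T\theta d_{il}$.

In all cases $\widehat G_i\le\widetilde G_i\le G_i$. Hence $A'(u)=\{i\le l:\widehat G_i\le f_i\}$ contains $A(u)$.

If $i\in A'(u)$, then either $\widetilde G_i(u)\le(1+1/\lambda)f_i$ or $\theta d_{il}\le f_i/(\lambda T)$. For each $l$, the second alternative holds on a set of $\nu_i$-measure at most $f_i/(\lambda T)$. By Proposition 6, condition (2) holds with

$$\alpha=(1+17/\lambda)(1+1/\lambda)+1/\lambda\le1+20/\lambda\le1+\varepsilon.$$

Finally we count the possible sets $A'(u)$. A *pattern* consists of $l$, the partition into pieces, the choice of $B^*$, and the exponents in (a). Given $l$, the partition is described by at most $2m_0$ bits, which record whether each block met is split. The exponents form a monotone sequence of at most $2m_0$ integers between $0$ and $Q=\lceil\lambda\log_2(\lambda T)\rceil$, so they can be chosen in at most $2^{2m_0+Q}$ ways. There are therefore $2^{O(\lambda H\log\lambda)}$ patterns.

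Given the pattern and the demands, each $\widehat G_i$ is a known linear function of $(\theta,\theta',\theta'')$. The planes $\widehat G_i=f_i$ divide $\mathbb R^3$ into $O(T^3)$ faces, on each of which $\{i:\widehat G_i\le f_i\}$ is constant. Let $\mathcal F$ consist of the corresponding inequalities, over all patterns and faces. It does not depend on $\mu$, it has the stated size, and it can be listed by enumeration. Proposition 2 completes the proof. Q.E.D.

## 3. Lower Bounds on the Number of Inequalities

We state the bounds for families of inequalities (1). By linear programming duality, any valid inequality for $P$ is implied over $P_0$ by at most $2T$ of these. So each bound on the size of a family, divided by $2T$, holds for arbitrary valid inequalities in $(x,y,s)$.

First we show that the set-up costs cannot be ignored.

**PROPOSITION 7.** *Let $T\ge3$, $d_1=\dots=d_{T-1}=1$ and $d_T=K>\alpha T^2$. A family that is $\alpha$-sufficient for every $f\in\{0,1\}^T$ contains all $2^{T-2}-1$ inequalities $[T-1,A^*]$ with $\emptyset\ne A^*\subseteq\{2,\dots,T-1\}$.*

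PROOF. Let $f$ be the incidence vector of $A^*$. Put $x_1=T-2$, $x_t=1$ on $A^*$, $x_T=K+1-|A^*|$ and $x_t=0$ otherwise. Put $y_t=1/K$ on $A^*$ and $y_t=1$ otherwise. Then $(x,y)\in P_0$.

If $1\in A$ or $l\le T-2$, period 1 alone satisfies $[l,A]$. If $l=T-1$ and $1\notin A$, any period on which $A$ and $A^*$ differ supplies the missing unit. So only $[T-1,A^*]$ is violated. That inequality forces $\phi(x)\ge1/T$, whereas $fy\le T/K$. Q.E.D.

In particular the interval inequalities give no guarantee for general set-up costs, already when $T=4$. Next we show that knowing $f$ does not permit a small exact family.

**PROPOSITION 8.** *Let $T=2n+2$ with $n\ge1$, let $d_t=1$ for all $t$, and let $f_{2j}=(n+1-j)^2$ and $f_t=0$ for $t$ odd. Every $1$-sufficient family has at least $2^n-1$ members.*

PROOF. Let $D=\{2,4,\dots,2n\}$, $\emptyset\ne A^*\subseteq D$ and $\delta=1/(2n)$. Put $y_t=\delta$ on $D$ and $y_t=1$ otherwise. Put

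$$x_t=\delta d_{tT}\ \ (t\in A^*),\qquad x_t=\delta d_{t,2n}\ \ (t\in D\setminus A^*),\qquad x_{2j-1}=2-\delta(2j-1)\ \ (j\le n),$$

together with $x_{2n+1}=1-\delta|A^*|-\delta$ and $x_T=1-\delta|A^*|+\delta$.

Consider (1) with $A\subseteq D$, and note that $\sum_{i\le j}d_{2i,2j}=j^2$.

- For $l=2j\le2n$ the left side is at least $2j$, with equality when $A=\{2,4,\dots,2j\}$.
- For odd $l<2n$ the inequality follows from the case $l-1$, since $x_l\ge1$.
- For $l=2n+1$ the left side equals $2n+1-\delta+\delta|A\triangle A^*|$.

Taking $A=\emptyset$ shows that the stocks are nonnegative, and $\sum_tx_t=T$, so $(x,y)\in P_0$. Sets $A$ containing an odd period are handled by truncation at the first such period. Thus $(x,y)$ violates only $[2n+1,A^*]$.

Now let $(x,y')\in P$ and $z=y'-y$. The tight inequalities give $\sum_{i\le j}d_{2i,2j}z_{2i}\ge0$ for $j=1,\dots,n$, and these $n$ expressions sum to $fz$. If $fz\le0$ they all vanish, so $z=0$ on $D$ and $(x,y')$ violates $[2n+1,A^*]$. Hence $\phi(x)>fy$, and the family must contain $[2n+1,A^*]$. Q.E.D.

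We now match the exponent of Theorem 3. The plan constructed below hides about $\varepsilon^{-1}\log(1/\varepsilon)$ independent positions, and an inequality can cut off our point only if it identifies half of them.

**THEOREM 9.** *Let $q=2^k$ with $k\ge1$, let $M\ge5$ be an integer, and let $1\le\alpha<1+1/(4q)$. There is an item with integer data and at most $2q^3M$ periods for which every $\alpha$-sufficient family has at least $(M/4)^{qk/2}$ members.*

PROOF. *The item.* Put $n=qk$. Let $m_1\ge\dots\ge m_n$ list the numbers $2^{k-1},\dots,2,1$, each $q$ times, and put $g_j=m_j+\dots+m_n$. Then $g_j+q\le2qm_j$.

The periods other than the first and last are divided into consecutive *stages* $\sigma=1,\dots,\sigma_0+q$, where $\sigma_0=n(M+1)$. The first $\sigma_0$ stages form consecutive *groups* $j=1,\dots,n$ of $M+1$ stages each. The last $q$ are *test* stages.

- A stage of group $j$ begins with one *ordinary* period of each *type* $t\in\{0,m_j,2m_j,\dots,q-m_j\}$. That period has demand 1 and set-up cost $g_j+t$.
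- Every stage $\sigma$ ends with a *free* period, with demand $K^\sigma$ and no set-up cost. A test stage has no other period.
- The first and last periods are also free, with demands $1$ and $K^{\sigma_0+q+1}$.

Since $k\le q/2$, the number $T$ of periods is at most $n(M+1)(q+1)+q+2\le2q^3M$. The integer $K\ge2T$ will be taken large. Put $\eta=T/K$ and $\delta=1/(2T)$.

*The hidden positions.* Let $b\in\{1,\dots,M\}^n$. Give the $b_j$th stage of group $j$ weight $m_j$, each test stage weight 1, and every other stage weight 0. Stages of positive weight are *active*. The ordinary periods in the active stage of a group are *witnesses*, and those in the later stages of that group are *followers*.

In group $j$, a witness $i$ of type $t$ has *reach* $r(i)=\sigma_0+t$, and a follower of type $t$ has reach $r(i)=\sigma_0+t+m_j$. Each of these periods *covers* the stages from its own to $r(i)$. In both cases,

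$$\text{the stages covered by }i\text{ have total weight }f_i.\tag{7}$$

Let $A_\sigma$ be the set of periods covering $\sigma$, and let $n_\sigma$ be the number of witnesses in it. For active $\sigma$ we have $A_\sigma\ne\emptyset$, since witnesses cover their own stage and followers of type $q-m_j$ cover all test stages. The total set-up cost $W$ of the witnesses does not depend on $b$, and

$$W\le\sum_j(q/m_j)\,2qm_j=2q^2n.\tag{8}$$

*The point.* Put $\beta_\sigma=\delta n_\sigma$ for an active stage of a group, $\beta_\sigma=\delta(n_\sigma+n/2)$ for a test stage, and $\beta_\sigma=-1$ for an inactive stage. Produce $T$ in period 1, $(1-\beta_\sigma)K^\sigma$ in the free period of stage $\sigma$, and $2K^{r(i)}$ in each witness or follower $i$. Produce nothing in the other ordinary periods, and the balance in period $T$.

Say that $l<T$ *belongs* to $\sigma$ if $\sigma$ is the last stage ending at or before $l$. Then

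$$K^\sigma\le d_{1l}\le(1+\eta)K^\sigma\le2K^\sigma.$$

If $l$ belongs to no stage, then $d_{1l}\le x_1$. At least $2K^\sigma$ is produced by the end of stage $\sigma$, and at most $2TK^{\sigma_0+q}\le d_T$ before period $T$. So $x$ is a plan.

Put $y_i=1$ in free periods, $y_i=\delta+\eta$ for witnesses, and $y_i=\eta$ in the other ordinary periods. Then $(x,y)\in P_0$, and

$$fy=\delta W+\eta\sum_if_i.\tag{9}$$

*The true set-up cost.* Let $(x,y')\in P$, let $\sigma$ be active, and let $l$ be its free period. The periods before $l$ and outside $A_\sigma$ produce at most $3TK^{\sigma-1}$ in total. So $[l,A_\sigma]$ gives

$$(1+\eta)\sum_{i\in A_\sigma}y_i'\ge\beta_\sigma-3\eta.$$

Multiply by the weights of the stages, sum, and use (7) on both sides. This gives

$$(1+\eta)\phi(x)\ge\delta(W+qn/2)-3\eta(g_1+q).\tag{10}$$

By (8), $qn/(2W)\ge1/(4q)$. Comparing (9) and (10), we can fix $K$ so large that $\phi(x)>\alpha fy$ for every $b$.

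*A small family misses some point.* Let $|\mathcal F|<(M/4)^{n/2}$. We find $b$ for which $(x,y)$ satisfies $\mathcal F$. Discard the members with $l=T$ or $1\in A$. Truncate each other member at the first free period in $A$, if there is one. These operations do not depend on $b$, and it suffices to satisfy the resulting inequalities. Those whose $l$ belongs to no stage are satisfied by $x_1$.

Consider $[l,A]$ with $l$ belonging to $\sigma$. If $\sigma$ is inactive, or $A\not\supseteq A_\sigma$, the left side of (1) contains a term $x_i\ge2K^\sigma$, and the inequality holds. It also holds if $\sigma$ is active and $A$ contains at least $\beta_\sigma/\delta\ge1$ witnesses from stages up to $\sigma$. Indeed, the left side is then at least

$$(1-\beta_\sigma)K^\sigma+(\beta_\sigma+\eta)K^\sigma\ge d_{1l}.$$

This settles all stages other than the test stages.

Let $\sigma=\sigma_0+\tau$ with $1\le\tau\le q$, and suppose $[l,A]$ is violated. Then $A\supseteq A_\sigma$. In group $j$, consider the unique type $t$ with $t<\tau\le t+m_j$. Its followers lie in $A_\sigma$ and its witness does not. Since $A$ contains fewer than $n_\sigma+n/2$ witnesses, it omits this witness in at least $n/2$ groups. In each such group, $b_j$ is the position of the last stage whose period of type $t$ is outside $A$. That position is determined by $[l,A]$.

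Hence, for uniformly random $b$, a fixed inequality is violated with probability at most

$$\binom{n}{n/2}M^{-n/2}\le(4/M)^{n/2}.$$

So for some $b$ no member of $\mathcal F$ is violated. For that $b$ we have $\alpha\phi_{\mathcal F}(x)\le\alpha fy<\phi(x)$. Q.E.D.

**COROLLARY.** *If $0<\varepsilon\le1/16$ and $T\ge\varepsilon^{-4}$, then $N(T,\varepsilon)=T^{\Theta(\varepsilon^{-1}\log(1/\varepsilon))}$.*

PROOF. The upper bound is Theorem 3. For the lower bound choose $q=2^k$ with $1/(8\varepsilon)\le q<1/(4\varepsilon)$, and put $M=\lfloor T/(2q^3)\rfloor$. Since $T/(2q^3)>32\varepsilon^3T\ge32T^{1/4}$, we have $M/4\ge T^{1/4}$. Theorem 9 gives $N(T,\varepsilon)\ge T^{qk/8}$. Q.E.D.

## 4. Conclusions

When set-up costs are constant or nondecreasing, restricting the $(l,S)$ inequalities to intervals loses nothing in $(\mathscr P)$, provided intervals of all lengths are kept. For general set-up costs every fixed accuracy can be guaranteed by polynomially many inequalities chosen in advance, but the degree must grow like $\varepsilon^{-1}\log(1/\varepsilon)$. The family of Theorem 3 is too large for computation, and Theorem 9 shows that in the worst case this is unavoidable. High guaranteed accuracy calls for separation or additional variables.

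Two restrictions should be noted. The items in Theorem 9 have geometrically growing demands, and we do not know the correct exponent when the demands are of comparable size. Also, our guarantees keep the production plan fixed and change only the set-up variables. They therefore extend to arbitrary further constraints on production and stocks, but they do not cover further constraints on $y$, such as set-up times or the bounds $x_{it}\le L_ty_{it}$.
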